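# CONVERGENCE AND COMPLEXITY OF A SIMPLEX ALGORITHM FOR NON-DEGENERATE SEMI-INFINITE LINEAR PROGRAMS ON AN INTERVAL

Claude

*Autonomous unpublished manuscript*

Anderson and Lewis extended the primal simplex algorithm to semi-infinite linear programming by allowing active points to move, and left its convergence open. We study this method when the index set is an interval, the data are smooth, the cost has bounded level sets and the extreme points are non-degenerate. With a greatest improvement rule, it converges to the optimum from every extreme point for almost every cost vector. The error is eventually squared, up to a constant factor, within $n/2$ steps, where $n$ is the number of variables. When the constraint functions form an extended Chebyshev system there are no exceptional costs, and we give a second rule with a polynomial bound. From a specified starting point it reaches accuracy $\varepsilon$ in $O(n^4L+n\log\log(1/\varepsilon))$ steps, where $L$ is the logarithm of a condition number. Each step moves at most one active point, and every move preserves feasibility and reduces the cost. Steps are assumed to be performed exactly.

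*Key words*: Semi-infinite programs, simplex algorithm, global convergence, polynomial complexity, Chebyshev systems.

## 1. Introduction

For a finite linear program, non-degeneracy guarantees the success of the simplex algorithm: the cost falls at every pivot and there are only finitely many vertices. With a continuum of constraints this argument is lost. The extreme points form curved families, and a sequence of improving steps might converge to a point which is not optimal.

We consider the problem

$$\begin{aligned}\text{SIP:}\quad&\text{minimize}&&c^{\mathrm T}x\\&\text{subject to}&&a(s)^{\mathrm T}x\ge b(s)\ \text{ for all }s\in[0,1],\quad x\in\mathbb R^n,\end{aligned}$$

where $a$ and $b$ are of class $C^\infty$. Throughout, SIP is assumed feasible, with

$$c^{\mathrm T}y>0\quad\text{whenever }y\ne0\text{ and }a(\cdot)^{\mathrm T}y\ge0.\tag{1}$$

Thus the feasible points of cost at most any given value form a compact set.

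The algorithm of Anderson and Lewis [2] improves an extreme point of SIP by moving, dropping or splitting an active point. Their implementation moved one point at a time. It performed well on non-degenerate problems, including badly conditioned ones, but they had no global convergence theorem.

We prove two results for non-degenerate problems. Theorem 5 shows that choosing the step of greatest improvement gives convergence from every extreme point, for all costs outside a null set. The convergence is quadratic over cycles of at most $n/2$ steps.

Theorem 12 bounds the total number of steps when the components of $a$ form an extended Chebyshev system. It uses a new ratio test and a particular starting point. The bound is polynomial in $n$, logarithmic in the conditioning and doubly logarithmic in the accuracy. For non-degenerate one-sided $L_1$-approximation by polynomials, the source of the one-dimensional test problems in [2], it is $O(n^3\log n+n\log\log(1/\varepsilon))$.

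Section 2 describes the cost near an extreme point, and Section 3 proves global convergence. Section 4 develops the extra structure of Chebyshev systems. The ratio rule is introduced in Section 5 and its steps are counted in Section 6. Section 7 discusses related work and the limits of the results.

## 2. Extreme points and reduced costs

Zeros are always counted with multiplicity. We write $[s]$ for the multiset consisting of the point $s$, and add and subtract multisets in the usual way. For a finite multiset $T$ in $[0,1]$, put

$$\Pi_T(s)=\prod_{\tau\in T}(s-\tau),\qquad P_T=|\Pi_T|.$$

If a smooth function vanishes on $T$, its quotient by $\Pi_T$ is a divided difference. Such quotients therefore depend smoothly on $s$, on $T$ and on any smooth parameters.

For $T=[\tau_1]+\dots+[\tau_n]$, let $D(T)$ be the determinant whose $j$th column is the divided difference of $a$ at $\tau_1,\dots,\tau_j$. It is a smooth symmetric function of the $\tau_j$. It is non-zero exactly when Hermite interpolation on $T$ by the functions $a(\cdot)^{\mathrm T}y$ is uniquely solvable.

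The *slack* of $x$ is $z=a(\cdot)^{\mathrm T}x-b$, and its zeros are the *active points*. An extreme point is *non-degenerate* if its slack has exactly $n$ zeros, forming a multiset $T$ with $D(T)\ne0$. This is the criterion of [2, Lemma 6]. Interior zeros of a feasible slack have even order, so

$$T=E+2t,\qquad E\subseteq\{0,1\},\quad t\in[0,1]^k,$$

where $2t$ abbreviates $2[t_1]+\dots+2[t_k]$.

For any multiset $T$, let $K(T)$ be the set of feasible points whose slack vanishes on $T$. This is a closed face of the feasible region. Indeed, if $z=(z_1+z_2)/2$ with $z_1,z_2\ge0$, then $0\le z_i\le2z$.

**Lemma 1.** *Suppose that every extreme point of cost at most $v\le\infty$ is non-degenerate. Let $\bar x\in K(\bar T)$ have cost at most $v$, where $\bar T=E+2\bar t$ has size $n$.*

(a) *$\bar x$ is an extreme point, with zero multiset $\bar T$.*

(b) *For $t\in[0,1]^k$ near $\bar t$, there is a unique $x(t)$ whose slack vanishes on $E+2t$. It is feasible and depends smoothly on $t$, and its slack is*

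$$P_E(s)\,\Pi_{2t}(s)\,g(t,s),\qquad g\text{ smooth and positive}.\tag{2}$$

(c) *Every extreme point of cost at most $v$ sufficiently near $\bar x$ is $x(t)$ for some $t$ near $\bar t$.*

**Proof.** By (1), the cost is minimized on $K(\bar T)$ at an extreme point. That point is non-degenerate, so its zero multiset is $\bar T$ and $D(\bar T)\ne0$. Uniqueness of interpolation shows that it is $\bar x$.

For (b), $D(E+2t)$ remains non-zero near $\bar t$. By (a), $g(\bar t,\cdot)$ is positive on $[0,1]$, and this persists for nearby $t$.

For (c), take extreme points of cost at most $v$ tending to $\bar x$. The slack of $\bar x$ vanishes on any limit of their zero multisets, so each such limit is $\bar T$. The parities of the multiplicities at 0 and 1 determine $E$. □

We write $F(t)=c^{\mathrm T}x(t)$. At a non-degenerate extreme point, let $m(s)$ be the multiplicity of the active point $s$. The *reduced costs* $\lambda_{s,j}$ are the unique numbers such that

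$$c^{\mathrm T}y=\sum_{s\text{ active}}\ \sum_{j<m(s)}\lambda_{s,j}\frac{u^{(j)}(s)}{j!}\qquad\text{for all }u=a(\cdot)^{\mathrm T}y.\tag{3}$$

As in [2], substituting the slack of another point for $u$ gives the change in cost on moving to that point.

Call the extreme point *stationary* if $\lambda_{s,m(s)-1}=0$ at every interior active point. Call $c$ *regular* if, at every stationary non-degenerate extreme point,

$$\lambda_{s,m(s)-2}\ne0\ \text{ for active }s\in(0,1),\qquad\lambda_{s,m(s)-1}\ne0\ \text{ for active }s\in\{0,1\}.$$

We say that $a$ is an *extended Chebyshev system* if $D$ never vanishes. Equivalently, $a(\cdot)^{\mathrm T}y$ has at most $n-1$ zeros for each $y\ne0$.

**Lemma 2.** *Almost every $c$ is regular. If $a$ is an extended Chebyshev system, every $c$ satisfying* (1) *is regular.*

**Proof.** There are finitely many patterns of multiplicities. Fix one, with $p$ interior active points. If regularity fails for this pattern, (3) expresses $c$ as a combination of $n-p-1$ vectors depending smoothly on $p$ positions. Such vectors $c$ lie in finitely many smooth images of $(n-1)$-dimensional sets, and so form a null set.

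Now let $a$ be an extended Chebyshev system, and suppose regularity fails at the active point $s$. Put $Y=T-2[s]+[0]$ if $s$ is interior, and $Y=T-[s]$ otherwise. Choose $y\ne0$ with $a(\cdot)^{\mathrm T}y$ vanishing on $Y$. This function has no further zeros, so it does not change sign. But (3) gives $c^{\mathrm T}y=0$, contrary to (1). □

Partition the indices of $\bar t$ into *clusters*, placing $i$ and $l$ together when $\bar t_i=\bar t_l$.

**Lemma 3.** *Let $x(\bar t)$ be stationary, with $\bar t\in(0,1)^k$ and $\lambda_{s,m(s)-2}>0$ at each interior active point. Then there are numbers $w_C>0$, one for each cluster $C$, such that*

$$F(\bar t+e)=F(\bar t)+\sum_CQ_C(e)+O(\|e\|^3),$$

*where*

$$Q_C(e)=w_C\Big(2\sigma_C^2-\sum_{i\in C}e_i^2\Big),\qquad\sigma_C=\sum_{i\in C}e_i.$$

**Proof.** Substitute (2) in (3). For a cluster of size $p$,

$$\prod_{i\in C}(y-e_i)^2=y^{2p}-2\sigma_Cy^{2p-1}+\Big(2\sigma_C^2-\sum_{i\in C}e_i^2\Big)y^{2p-2}+\cdots,$$

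and the omitted coefficients are $O(\|e\|^3)$. Near the corresponding active point, the slack is this polynomial times a smooth positive function. The Taylor coefficient of order $2p-1$ has reduced cost zero, and that of order $2p-2$ gives $Q_C$. The points of $E$ contribute nothing. □

The form $Q=\sum_CQ_C$ is non-singular, since the eigenvalues of $Q_C/w_C$ are $2|C|-1$ and $-1$. It has no cross terms between distinct active points, which will give quadratic convergence. A cluster with more than one member gives a saddle point, at which no small move of a single $t_i$ is improving. The main task is to exclude convergence to such a point.

## 3. Descent steps and global convergence

To *release* a multiset $B\subseteq T$ is to move to an extreme point minimizing the cost on $K(T-B)$. The resulting decrease in cost is the *gain*. We allow three kinds of release, corresponding to the descent steps of [2, Section 6].

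(i) $B=[0]$ or $[1]$. This is an ordinary pivot along an edge.

(ii) $B=2[s]$. The new zero multiset is $T-2[s]+2[\tau]$ for some $\tau\in[0,1]$, or $T-2[s]+[0]+[1]$. The step is thus a line search in the position of one active point, followed by one comparison.

(iii) $B=4[s]$. This splits a zero of order at least four, and requires a search in two variables.

The *greatest improvement rule* performs a release of largest gain, and stops if all gains are zero. Let $x^0,x^1,\dots$ be its iterates, continued as a constant sequence if it stops. In this section we assume that $c$ is regular and that every extreme point of cost at most $c^{\mathrm T}x^0$ is non-degenerate. The iterates are bounded, and the largest gain tends to zero.

**Lemma 4.** *Every limit point $\bar x$ of the iterates is an extreme point $x(\bar t)$ satisfying the hypotheses of Lemma 3, with $\lambda_{s,0}>0$ for $s\in E$. It is the unique minimizer on each face obtained from it by a release of kind* (i) *or* (ii).

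**Proof.** Pass to a subsequence with zero multisets $E+2t^\nu$ and $t^\nu\to\bar t$. By Lemma 1, $\bar x=x(\bar t)$ is extreme.

Let $B=2[\bar t_i]$, or $B=[s]$ with $s\in E$. Take any $y$ such that

$$a(\cdot)^{\mathrm T}y=P_{\bar T-B}\,h,\qquad h>0\text{ at the point of }B.$$

For some $\eta>0$ we have $P_Bg+\eta h>0$ throughout $[0,1]$. Order the zeros with $B$ last, and continue $y$ to $y(t)$ by holding the $n$ divided differences of $a(\cdot)^{\mathrm T}y$ fixed. For $t$ near $\bar t$ the strict inequality persists, so $x(t)+\eta y(t)$ lies in the corresponding face at $x(t)$. Since the gains tend to zero, $c^{\mathrm T}y\ge0$.

Apply this with $B=2[s]$ and $s=\bar t_i$. Only the Taylor coefficients of orders $m(s)-2$ and $m(s)-1$ at $s$ contribute to (3). The second is unrestricted, so $\lambda_{s,m(s)-1}=0$. If $s$ is interior the first is positive, so $\lambda_{s,m(s)-2}\ge0$. Thus $\bar x$ is stationary, and regularity shows that no $\bar t_i$ is an end point. Taking $B=[s]$ now gives $\lambda_{s,0}\ge0$ for $s\in E$. By regularity all these inequalities are strict.

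On $K(\bar T-2[s])$, the excess cost is a positive multiple of the Taylor coefficient of the slack of order $m(s)-2$. Feasibility makes this coefficient non-negative. If it vanishes, feasibility forces the next coefficient to vanish too, and the point is $\bar x$. On $K(\bar T-[s])$ with $s\in E$, the excess cost is $\lambda_{s,0}z(s)$, which likewise vanishes only at $\bar x$. □

**Theorem 5.** *Suppose that $c$ is regular and satisfies* (1). *Let $x^0$ be an extreme point, and suppose that every extreme point of cost at most $c^{\mathrm T}x^0$ is non-degenerate. Then the greatest improvement rule converges to the unique optimal solution $x^*$. If $x^*$ has $k$ interior active points, there is a constant $C$ such that, for all large $\nu$,*

$$c^{\mathrm T}x^{\nu+k}-c^{\mathrm T}x^*\le C\,(c^{\mathrm T}x^\nu-c^{\mathrm T}x^*)^2.$$

**Proof.** We first show that only finitely many iterates have a zero of order at least four. Otherwise some subsequence converges to a point $x(\bar t)$ and has $t_i^\nu=t_l^\nu$ for fixed $i\ne l$. By Lemmas 3 and 4, replacing these coordinates by $\bar t_i-\eta$ and $\bar t_i+\eta$, for a small fixed $\eta>0$, gives a gain bounded away from zero. This is impossible.

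Thus all late steps are of kinds (i) and (ii). Suppose a subsequence tends to $\bar x$, and apply any such release to its members. Every limit of the resulting points lies in the corresponding face at $\bar x$, and costs no more than $\bar x$. By Lemma 4 it equals $\bar x$. In particular $\|x^{\nu+1}-x^\nu\|\to0$, so the set of limit points is connected. Its members are isolated, by Lemma 1(c) and the non-singularity of $Q$. Hence the whole sequence converges to a point $\bar x=x(\bar t)$.

Near $\bar x$, releases of kind (i) have zero gain, because the cost increases along their edges. We can therefore write $x^\nu=x(\bar t+e^\nu)$ for large $\nu$, with each step changing at most one coordinate. We have just seen that all the line searches have their minima near $\bar x$. By Lemma 3, the search in coordinate $i\in C$ has gain

$$w_C(2\sigma_C-e_i)^2+O(\|e\|^3),\tag{4}$$

and replaces $e_i$ by

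$$-2\sum_{l\in C,\ l\ne i}e_l+O(\|e\|^2).\tag{5}$$

Since $Q$ is non-singular, the largest gain is at least $c_1\|e\|^2$ for some $c_1>0$.

Suppose that a cluster $C$ has more than one member. Its coordinates are eventually distinct and have a common limit, so some $i\in C$ is moved infinitely often. Let $\nu$ run through these steps. By (5) and a diagonal argument, we may assume that

$$e^{\nu+j}/\|e^\nu\|\to f^j\qquad\text{for each }j\ge0.$$

The sequence $f^0,f^1,\dots$ is generated by exact coordinate minimization of $Q$, always with greatest gain, and its first step uses coordinate $i$. Moreover $Q(f^j)\ge0$ for all $j$, since the costs of the iterates decrease to $F(\bar t)$.

Some coordinate of $f^0$ in $C\setminus\{i\}$ is non-zero. Otherwise, by (4), any other member of $C$ would give four times the gain of $i$, which is positive. It follows from (5) that

$$Q_C(f^1)=-w_C\bigg(2\Big(\sum_{l\in C\setminus\{i\}}f_l^0\Big)^2+\sum_{l\in C\setminus\{i\}}(f_l^0)^2\bigg)<0.$$

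No subsequent step increases $Q_C$, so $\|f^j\|$ is bounded away from zero. Every step then gains at least a fixed amount, and $Q(f^j)\to-\infty$. This is a contradiction.

All clusters are therefore singletons. By (3), the excess cost of any feasible point over $\bar x$ is $\sum_s\lambda_{s,0}z(s)$, with positive coefficients. So $\bar x$ is optimal. The slack of any optimal solution vanishes at the active points, hence on $\bar T$, which proves uniqueness.

Finally, the excess cost is now bounded above and below by positive multiples of $\|e\|^2$. Since it decreases, $\|e^{\nu+j}\|=O(\|e^\nu\|)$ for all $j\ge0$. If $k=0$ the algorithm terminates. Otherwise some coordinate is chosen twice among steps $\nu,\dots,\nu+k$. On the second occasion its value is $O(\|e^\nu\|^2)$, by (5). As its gain is greatest, (4) shows that the whole error vector is then $O(\|e^\nu\|^2)$. This gives the stated rate. □

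## 4. Chebyshev systems

From now on $a$ is an extended Chebyshev system and every extreme point is non-degenerate. By Rolle's theorem this includes the class singled out in [2, Section 7], where $a(s)=(1,s,\dots,s^{n-1})^{\mathrm T}$ and $b^{(n)}$ has no zero.

Changing the sign of one variable if necessary, we take $D>0$, and put

$$\kappa=\max D/\min D.$$

This number is unaffected by linear changes of the variables. For any basis of the polynomials of degree less than $n$, $\kappa=1$. For $a_j(s)=1/(s+p_j)$ with distinct $p_j>0$, Cauchy's determinant gives $\log\kappa=n\sum_j\log(1+1/p_j)$.

We use two classical facts about Chebyshev spaces on $[0,1]$, that is, spaces of continuous functions of dimension $N$ whose non-zero members have at most $N-1$ distinct zeros [7, Chapter II].

1. A functional which is non-negative on the non-negative members of such a space is represented by a positive measure.
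2. (Markov–Krein.) Let $\omega$ be a positive measure with infinite support, and let $E\subseteq\{0,1\}$ with $N-|E|=2p$. Then $\omega$ agrees on the space with a measure having positive masses exactly at the points of $E$ and at $p$ points of $(0,1)$.

By (1), the first fact applies to $c-\eta\int_0^1a(s)\,\mathrm ds$ for small $\eta>0$. After scaling $c$, there are therefore a probability measure $\omega$ and a number $\gamma>0$ with

$$c=\int a\,\mathrm d\omega,\qquad\mathrm d\omega\ge\gamma\,\mathrm ds.\tag{6}$$

For one-sided $L_1$-approximation we can take $\gamma=1$.

Fix an extreme point, with zero multiset $E+2\bar t$, and keep this $E$ and $k$. Since $D>0$, the interpolant $x(t)$ is defined on all of $[0,1]^k$.

**Lemma 6.** *Every $x(t)$ is a feasible extreme point, with slack of the form* (2).

**Proof.** The set of $t$ for which $x(t)$ is feasible is non-empty and closed. By Lemma 1 it is also open in $[0,1]^k$. □

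Represent $c$ by positive masses at $E$ and at interior points $\xi_1<\dots<\xi_k$. By complementary slackness $x(\xi)$ is optimal. If $k=0$ there is nothing more to do, so we suppose $k\ge1$.

Let $W$ be the space of quotients $a(\cdot)^{\mathrm T}y/P_E$, where $a(\cdot)^{\mathrm T}y$ vanishes on $E$. It has dimension $2k$. For $f\in W$ define

$$\ell(f)=\int fP_E\,\mathrm d\omega=\sum_{j=1}^k\mu_jf(\xi_j),\qquad\mu_j>0.\tag{7}$$

For $|Y|=2k-1$, the members of $W$ vanishing on $Y$ are the multiples of

$$f_Y(s)=\Pi_Y(s)\,D(E+Y+[s]).$$

To see that $f_Y\in W$, replace the last column of the determinant by $a(s)$; this multiplies it by $\Pi_{E+Y}(s)$.

**Lemma 7.** *Let $f$ be a non-zero multiple of $f_Y$, and let $I\subseteq[0,1]$ be an interval containing a point of $Y$. If $f\le0$ outside $I$ and $\ell(f)\ge0$, then $I$ has length at least*

$$d=\frac{\gamma}{16\kappa n^4}.$$

**Proof.** Let $P=P_E\Pi_Y$ and $M=\max|P|$. Markov's inequality [12] gives $|P'|\le2n^2M$ on $[0,1]$. Hence $\int_0^1|P|\ge M/(4n^2)$, and $|P|\le2n^2M|I|$ on $I$. The hypotheses say that $I$ carries at least half of $\int|f|P_E\,\mathrm d\omega$. Therefore

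$$4n^2M|I|\max D\ \ge\ \frac{\gamma M}{4n^2}\min D.\qquad\square$$

For $t\in[0,1]^k$, write $T=E+2t$ and $f_i=f_{2t-[t_i]}$. When no $t_j$ equals 1, define

$$\phi_i=f_i/f_i(1),\qquad r_i=\ell(\phi_i).$$

The *ratio* $r_i$ has a simple meaning. Let $Z_t=\Pi_{2t}\,g(t,\cdot)$ be the slack divided by $P_E$, and write $\partial_i=\partial/\partial t_i$. The function $\partial_iZ_t$ belongs to $W$ and vanishes on $2t-[t_i]$. Dividing by $\Pi_{2t-[t_i]}$ and evaluating at $t_i$ gives $\partial_iZ_t=-2g(t,t_i)f_i/D(T)$. Hence

$$\partial_iZ_t(1)<0,\qquad\partial_iF=r_i\,\partial_iZ_t(1).\tag{8}$$

In particular, moving $t_i$ to the right reduces the cost when $r_i>0$.

We next calculate how a move changes the ratios.

**Lemma 8.** (a) *If $t_i\ne t_l$, then $\partial_lf_i=Af_i+Bf_l$, where $A$ and $B$ are continuous in $t$, and $B$ has the sign of $t_i-t_l$.*

(b) *If also no $t_j$ equals 1, then $\partial_lr_i=\theta_{li}(r_l-r_i)$, where*

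$$\theta_{li}=2\Big(\frac1{t_i-t_l}-\frac1{1-t_l}\Big)\frac{D(T-[t_i]+[t_l])\,D(T-[t_l]+[1])}{D(T)\,D(T-[t_i]+[1])}.\tag{9}$$

(c) *If no $t_j$ equals 1, then $\partial_lr_l\le-\gamma4^{-n}\kappa^{-2}$.*

**Proof.** The function $\partial_lf_i$ vanishes on $Y=2t-[t_i]-[t_l]$. The members of $W$ with this property form a plane, spanned by $f_i$ and $f_l$. Dividing by $\Pi_Y$ and evaluating at $t_l$ gives

$$B=\frac{2D(T-[t_i]+[t_l])}{(t_i-t_l)D(T)}.$$

This proves (a). Normalizing at 1 gives

$$\partial_l\phi_i=B\,\frac{f_l(1)}{f_i(1)}\,(\phi_l-\phi_i),$$

which yields (b).

For (c), put $Y=2t-2[t_l]$. The function $\partial_l\phi_l$ vanishes on $Y+[1]$. Dividing by $\Pi_Y$ and evaluating at $t_l$, we find

$$-\partial_l\phi_l(s)=\frac{D(T)\,D(E+Y+[1]+[s])}{f_l(1)\,(1-t_l)\,D(T-[t_l]+[1])}\,(1-s)\Pi_Y(s)\ \ge\ \kappa^{-2}(1-s)\Pi_Y(s).$$

Now apply $\ell$ and use (6), together with the Korkin–Zolotarev theorem [12] that a monic polynomial of degree $p$ has $L_1$-norm at least $4^{-p}$ on $[0,1]$. □

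## 5. The ratio rule

Choose $\delta$ with $0<\delta\le d/n$, and put $L=\log(1/\delta)$. We use the conventions $t_0=0$, $t_{k+1}=1$, $\phi_{k+1}=0$ and $r_{k+1}=0$.

*Start.* Set $t_i=i\delta$ for $i=1,\dots,k$. Call this point $t^0$.

*Sweep.* For $i=k,k-1,\dots,1$ in turn, perform the following *step*. If $r_i>r_{i+1}$, move $t_i$ to the right until these two ratios first become equal. Otherwise leave $t_i$ unchanged.

The *ratio rule* consists of repeated sweeps.

A step requires one linear system and one scalar equation. Take $Y=2t-2[t_i]-[t_{i+1}]+[1]$ for $i<k$, and $Y=2t-2[t_k]$ for $i=k$. The new position $\tau$ satisfies $\ell(f_{Y+[\tau]})=0$. It is thus the remaining zero of the member of $W$ which vanishes on $Y$ and is annihilated by $\ell$. For polynomials it is simply

$$\tau=\ell(s\Pi_Y)/\ell(\Pi_Y).\tag{10}$$

To interpret the test, suppose $t_1<\dots<t_k<1$ and put $v_i=\phi_i-\phi_{i+1}$. This is a multiple of $f_{Y+[t_i]}$, and it is positive just to the left of $t_{i+1}$. Hence

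$$v_i>0\ \text{ on }(t_i,t_{i+1}),\qquad v_i\le0\ \text{ elsewhere}.\tag{11}$$

The inequality $r_i>r_{i+1}$ says that $\ell(v_i)>0$. By (7), it certifies that an optimal active point lies between $t_i$ and $t_{i+1}$. By Lemma 7 and continuity,

$$[t_i,t_{i+1}]\ \text{ has length at least }d\text{ and contains some }\xi_j\tag{12}$$

throughout any move of $t_i$, including its end. So every move terminates, the points remain in order, and all the gaps $t_{i+1}-t_i$, $0\le i\le k$, remain at least $\delta$.

It is not yet clear that the moves are improving. This needs an invariant which is stronger than non-negativity of the current ratios.

**Lemma 9.** *Throughout the algorithm $t_1\le\xi_1$, and $r_i\ge0$ for all $i$. Every move strictly reduces the cost.*

**Proof.** We show that, for each $i$, the following statement always holds.

$(\mathrm I_i)$: $\ \ell(f_i)\ge0$ when $t_1,\dots,t_i$ have their current values and $t_{i+1},\dots,t_k$ are replaced by arbitrary points of $[0,1]$.

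At $t=\xi$, Lemma 7 applies to $-f_1$ and the interval $[0,\xi_1]$, and gives $\xi_1\ge d$. All the starting points therefore lie to the left of $\xi_1$. By (7), every $(\mathrm I_i)$ holds initially.

Now fix $l$, and let $X=2[t_1]+\dots+2[t_{l-1}]$. The quotients $f/\Pi_X$, for $f\in W$ vanishing on $X$, form a Chebyshev space of dimension $2p$, where $p=k-l+1$. Apply the Markov–Krein theorem to this space and the measure $\Pi_XP_E\,\omega$. It gives points $\eta_1<\dots<\eta_p$ and weights $\pi_j>0$ such that

$$\ell(f)=\sum_{j=1}^p\pi_j\,(f/\Pi_X)(\eta_j)\qquad\text{whenever }f\text{ vanishes on }X.\tag{13}$$

The statement $(\mathrm I_l)$ is equivalent to $t_l\le\eta_1$. Sufficiency is clear from (13), and necessity follows on taking $\eta_2,\dots,\eta_p$ as the arbitrary points. For $l=1$ we may take $\eta=\xi$.

Suppose that all the statements hold at the start of a move of $t_l$. Those with $i<l$ do not involve the current value of $t_l$. The points $\eta_j$ are fixed during the move, so $(\mathrm I_l)$ persists while $t_l\le\eta_1$.

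For $i>l$, fix the arbitrary points in $(\mathrm I_i)$. While $t_l\le\eta_1$, Lemma 8(a) and $(\mathrm I_l)$ give

$$\partial_l\,\ell(f_i)=A\,\ell(f_i)+B\,\ell(f_l)\ \ge\ A\,\ell(f_i).$$

Thus $(\mathrm I_i)$ persists as well.

It remains to show that the move cannot continue beyond $t_l=\eta_1$. If $l=k$, then (13) gives $r_k=0$ at this position. If $l<k$, use $(\mathrm I_{l+1})$ with arbitrary points $\eta_3,\dots,\eta_p$. Only the term $j=2$ survives in (13), and its sign shows that $t_{l+1}\le\eta_2$. No $\eta_j$ then lies in $(t_l,t_{l+1})$. So (11) and (13) give $\ell(v_l)\le0$, and the move has ended.

All the statements are therefore preserved. During a move $r_l>r_{l+1}\ge0$, and the cost falls by (8). □

## 6. The number of steps

Let $R=\max_ir_i$. If moving one point left the other ratios unchanged, a single sweep would reduce $R$ to zero. We measure the departure from this situation by the *coupling* of a move of $t_l$, defined as

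$$\int\Theta_l\,\mathrm dt_l,\qquad\Theta_l=\max_{i\ne l}|\theta_{li}|,$$

with $\Theta_l=0$ if $k=1$. The coupling of a sweep is the sum over its moves. We shall show that a sweep with small coupling reduces $R$ sharply, and that the total coupling is bounded.

**Lemma 10.** *If a sweep has coupling $A$ and begins with $R=R_0$, then $R\le R_0\mathrm e^A$ throughout the sweep, and $R\le R_0(\mathrm e^A-1)$ at its end.*

**Proof.** During a move of $t_l$, the ratio $r_l$ decreases. For $i\ne l$ we have $|\partial_lr_i|\le\Theta_lR$, by Lemmas 8 and 9. Gronwall's inequality gives $R\le R_0\mathrm e^u$ when coupling $u$ has accumulated.

Consider the largest ratio among the indices already treated in this sweep, including $k+1$. Initially it is zero. Adding $i$ to these indices does not increase it, because $r_i\le r_{i+1}$ when step $i$ ends. Its total increase is consequently at most $\int_0^AR_0\mathrm e^u\,\mathrm du$. □

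A direct estimate of (9) would introduce a factor $\kappa^2$. To obtain $\log\kappa$ instead, we bound $\Theta_l$ by a logarithmic derivative which depends only on the position of the moving point.

**Lemma 11.** *The total coupling of all sweeps is at most $9n^3L$. If $\kappa=1$, it is at most $9n^2L$.*

**Proof.** We may suppose $k\ge2$. For a multiset $Y$ of size $2k-2$ not containing $\tau$, put

$$\psi(\tau,Y)=\frac{\partial}{\partial\tau}\log\big(\Pi_Y(\tau)^2\,D(E+Y+2[\tau])\big).$$

We first find the effect of changing one point of $Y$. Fix $Y'$ of size $2k-3$, and set

$$X=E+Y'+[\tau],\qquad\Delta(u,v)=(u-v)\,D(X+[u]+[v]).$$

The functions $\Delta(\cdot,v)$ lie in the plane of quotients $a(\cdot)^{\mathrm T}y/\Pi_X$, where $a(\cdot)^{\mathrm T}y$ vanishes on $X$. For distinct $y_1,y_2,\tau$, it follows that

$$\Delta(s,y_1)\Delta(\tau,y_2)-\Delta(s,y_2)\Delta(\tau,y_1)=\Delta(s,\tau)\Delta(y_1,y_2),$$

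since both sides vanish at $s=\tau$ and they agree at $s=y_1$. Differentiate in $s$ at $\tau$, divide by $\Delta(\tau,y_1)\Delta(\tau,y_2)$, and use the symmetry of $D$. The result is

$$\begin{aligned}&\psi(\tau,Y'+[y_1])-\psi(\tau,Y'+[y_2])\\&\qquad=2\Big(\frac1{\tau-y_1}-\frac1{\tau-y_2}\Big)\frac{D(X+2[\tau])\,D(X+[y_1]+[y_2])}{D(X+[\tau]+[y_1])\,D(X+[\tau]+[y_2])}.\end{aligned}\tag{14}$$

This has two consequences. First, $\psi(\tau,Y)$ is an increasing function of $1/(\tau-y)$ for each $y\in Y$. Second, (14) is exactly $\theta_{li}$ when

$$\tau=t_l,\qquad Y'=2t-2[t_l]-[t_i],\qquad y_1=1,\qquad y_2=t_i.$$

Suppose that $t_{l-1}\le\alpha<\tau=t_l<\beta\le t_{l+1}$. Every point $y$ of $Y'+[1]$ or $Y'+[t_i]$ satisfies

$$\frac1{\tau-\beta}\le\frac1{\tau-y}\le\frac1{\tau-\alpha}.$$

Both values of $\psi$ therefore lie between $\psi(\tau,(2k-2)[\beta])$ and $\psi(\tau,(2k-2)[\alpha])$. Hence $\Theta_l\le H_{\alpha\beta}'(\tau)$, where

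$$H_{\alpha\beta}(\tau)=(4k-4)\log\frac{\tau-\alpha}{\beta-\tau}+\log\frac{D(E+(2k-2)[\alpha]+2[\tau])}{D(E+(2k-2)[\beta]+2[\tau])}.$$

This function is increasing on $(\alpha,\beta)$. Its variation on $[\alpha+\delta,\beta-\delta]$ is at most

$$(8k-8)L+2\log\kappa\le8kL.\tag{15}$$

We now choose $\alpha$ and $\beta$ from a fixed set. Let $G$ consist of 0, the starting points $t_i^0$, and those of the points $\xi_j$, $\xi_j\pm\delta$ which lie in $[0,1]$. Let $\alpha(\tau)$ be the greatest point of $G$ not exceeding $\tau-\delta$, and let $\beta(\tau)$ be the least point of $G$ not less than $\tau+\delta$.

Since $d\ge2\delta$, an interval satisfying (12) contains two points of $G$ at distance $\delta$. During a move of $t_l$ we therefore have $\beta(t_l)\le t_{l+1}$. If $t_{l-1}$ has ever moved, then $[t_{l-1},t_l]$ contains an interval satisfying (12), so $\alpha(t_l)\ge t_{l-1}$. If it has never moved, the same inequality holds because $t_{l-1}\in G$ and $t_l-t_{l-1}\ge\delta$.

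The pair $(\alpha(\tau),\beta(\tau))$ is constant on each of at most $8k+1\le9k$ intervals. Each of the $k$ points crosses each interval at most once, since it moves only to the right. By (15), the total coupling is at most $72k^3L\le9n^3L$.

If $\kappa=1$, then (9) gives $\Theta_l\le2/(\tau-\alpha)+2/(\beta-\tau)$. The bound (15) can then be replaced by $4L$, giving $36k^2L\le9n^2L$. □

**Theorem 12.** *Suppose that $a$ is an extended Chebyshev system, that* (1) *holds and that every extreme point of* SIP *is non-degenerate. Scale $c$ as in* (6). *Start the ratio rule at $t_i^0=i\delta$, where*

$$0<\delta\le\frac{\gamma}{16\kappa n^5},\qquad L=\log(1/\delta).$$

*Then every point visited is a feasible extreme point, and every move strictly reduces the cost. For $0<\varepsilon<1/4$, after*

$$O\big(n^4L+n\log\log(1/\varepsilon)\big)$$

*steps we have*

$$0\le\xi_i-t_i\le\varepsilon\quad(i=1,\dots,k),\qquad F(t)-F(\xi)\le\varepsilon Z_{t^0}(1).$$

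*Here $Z_{t^0}(1)$ is the initial slack at 1, or the modulus of its derivative there if $1\in E$. If $\kappa=1$, the term $n^4L$ may be replaced by $n^3L$. The implied constants are absolute.*

**Proof.** Feasibility and descent are given by Lemmas 6 and 9. Let $\Lambda$ be the appropriate bound from Lemma 11, and let $A_m$ be the coupling of sweep $m$. Write $\hat R_m$ for the supremum of $R$ from the end of sweep $m$ onwards.

Initially $R\le\kappa(1-d)^{-n}\le2\kappa$. We have $\mathrm e^A-1\le A\mathrm e^A$ and $\sum_mA_m\le\Lambda$. Lemma 10 and the inequality of arithmetic and geometric means therefore give

$$\hat R_m\le2\kappa\,\mathrm e^\Lambda(\Lambda/m)^m\qquad(m\ge\Lambda).\tag{16}$$

By Lemmas 8(c) and 9, every move after sweep $m$ has length at most $C_0\hat R_m$, where $C_0=4^n\kappa^2/\gamma$. All gaps are at least $\delta$, so (9) gives $\Theta_l\le4\kappa^2/\delta$. Every later sweep thus has coupling at most $C\hat R_m$, where

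$$C=4k\kappa^2C_0/\delta,\qquad\log C=O(n+L).$$

If $C\hat R_m\le1$, Lemma 10 shows that $R\le2C\hat R_m^2$ at the end of each later sweep, and that $R$ grows by a factor less than 3 within a sweep. Consequently

$$6C\hat R_{m+1}\le(6C\hat R_m)^2.$$

By (16) there is an $M=O(\Lambda)$ with $6C\hat R_M\le1/2$. It follows that

$$6C\hat R_{M+j}\le2^{-2^j}\qquad(j\ge0).\tag{17}$$

After sweep $M+j$, the total distance still to be travelled by any one point is at most

$$C_0\sum_{m\ge M+j}\hat R_m\le2^{-2^j}.$$

At the limit $r_1=0$. Since $t_1\le\xi_1$, all terms of (7) for $f=f_1$ are non-negative, and so all vanish. Every $\xi_j$ is therefore one of the limiting points, and the limit is $\xi$.

Finally, integrate (8) along the remaining moves. As $Z_t(1)$ is non-negative and decreasing, at the end of sweep $m$ we have

$$F(t)-F(\xi)\le\hat R_m\,Z_t(1)\le\hat R_m\,Z_{t^0}(1).$$

Take $j=\lceil\log_2\log_2(1/\varepsilon)\rceil$ in (17). Each sweep has $k\le n/2$ steps, and the theorem follows. □

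For one-sided $L_1$-approximation by polynomials, $\kappa=\gamma=1$, so we may take $L=\log(16n^5)$. This gives the bound quoted in the introduction.

**An example.** One test problem in [2] is to minimize the integral of a polynomial of degree at most five lying above $\tan s$ on $[0,1]$. Here $E=\{0,1\}$, $k=2$ and

$$\xi=\big((5-\sqrt5)/10,\ (5+\sqrt5)/10\big)=(0.2763932\ldots,\ 0.7236067\ldots).$$

By (10), a sweep is

$$t_2\leftarrow\frac{2-6t_1+5t_1^2}{3-10t_1+10t_1^2},\qquad t_1\leftarrow\frac{2t_2-1}{5t_2-2}.$$

In the limit $\delta\to0$, the first three sweeps give

$$\Big(\frac14,\frac23\Big),\qquad\Big(\frac8{29},\frac{13}{18}\Big),\qquad\Big(\frac{377}{1364},\frac{610}{843}\Big).$$

After six steps both errors are less than $10^{-6}$.

## 7. Discussion

Other extensions of the primal simplex method have concentrated on feasible sets with enough straight edges. These include the quasi-polyhedral sets of Anderson, Goberna and López [1], the countably infinite programs of Ghate, Ryan and Smith [3], and the geometric framework of Smith and Ryan [11]. In SIP the curved families of extreme points are essential. Newton's method gives fast local convergence on such problems (see Hettich and Kortanek [5]), and simplex pivots have recently been combined with Newton moves of basis points [14]. Anderson and Lewis also suggested a Newton phase. Theorem 5 shows that, under its hypotheses, moving one point at a time already gives quadratic convergence over cycles. Lemma 3 extends their expansion at a zero of order four.

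The ratio rule makes no use of $b$ in choosing the active points, and $b$ plays no part in the estimate of $\xi_i-t_i$. The same bound therefore applies to computing the nodes of the Gaussian quadrature rule for any smooth extended Chebyshev system, with moments satisfying (6). Ma, Rokhlin and Wandzura [8] and Huybrechs [6] compute such rules by continuation, the latter exploiting the monotone motion of nodes in the Markov–Krein theory. We know of no polynomial bound on the number of steps of those methods, or of the method in [2].

For polynomial data, efficient methods of other kinds are well established, through eigenvalue computations [4] and semidefinite programming [9]. The point of Theorem 12 is that a polynomial bound holds for a feasible descent through extreme points, and for general extended Chebyshev systems. Two ingredients have counterparts elsewhere. The equations in Lemma 8(b) have the form of Tsarev's equations for commuting flows [13]. The passage from a bounded sum to the estimate (16) resembles the analysis of quasi-Newton methods in [10].

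The results have definite limits. We count exact steps and have not considered rounding errors. The polynomial bound needs the specified start, and hence a lower bound on $\gamma/\kappa$; from an arbitrary start we have proved only Theorem 5. Degenerate extreme points, which occur in best uniform approximation, are not treated, and neither are index sets of higher dimension.
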